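# A Complexity Dichotomy for Structured Mean Field Inference in Attractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field inference approximates a graphical model by a distribution that factors over a chosen subgraph. The objective is nonconvex, and the usual algorithms stop at local optima. For attractive pairwise models with at least three states, we determine which subgraphs of bounded treewidth allow global optimization in polynomial time. The answer is a property of the way the subgraph sits inside the model, which we call *coherence*. If the subgraph is coherent, the optimum can be found to any inverse polynomial accuracy. If a single incoherent type of component is allowed, the problem is NP-hard even with an error linear in the number of variables. Coherence also decides whether the approximation inherits the FKG inequality. For binary models we give the corresponding classification of acyclic subgraphs. On triangle-free graphs, with any number of states, the boundary for acyclic subgraphs is exactly the one between $v$-acyclic and $b$-acyclic.

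## 1 Introduction

Structured mean field methods (Saul and Jordan 1996, Wiegerinck 2000, Xing et al. 2003) bound the log partition function from below by optimizing over distributions that factor on a tractable subgraph. Adding edges can only improve the best bound. This improvement is guaranteed, however, only if the optimization can be solved globally.

Bouchard-Côté and Jordan (2009) observed that acyclic subgraphs differ in their computational cost. They call a forest $v$-*acyclic* if no omitted edge of the model joins two vertices of the same tree, and $b$-*acyclic* otherwise. In the first case each tree can be updated exactly by sum-product. For the second case they give a more expensive gradient computation. Their dichotomy concerns the cost of one local step. It leaves open whether the optimum can be computed in either case, and whether $b$-acyclic subgraphs are intrinsically harder.

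For general potentials even naive mean field is NP-hard (Jain et al. 2018), so we study these questions for attractive models. There the naive objective can be optimized globally by submodular minimization (Bach 2019; Koehler 2019, Theorem 2.8). Korč et al. (2012) and Weller and Jebara (2013) treat the binary Bethe objective in the same way, and their calculation can be adapted to binary $v$-acyclic subgraphs. These arguments need an objective that is supermodular in the vertex marginals, which ours need not be. For log-concave targets, Sheng et al. (2025) handle star-shaped families by conditioning on the center.

We show that the complexity depends on whether the mean field marginals respond monotonically to evidence, as the exact marginals do by the FKG inequality (Fortuin et al. 1971). We then characterize this monotonicity by a graph property. In particular, polynomially many block updates suffice to optimize any $v$-acyclic objective globally. A specific class of $b$-acyclic components is tractable too, and each remaining component yields an NP-hard problem.

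Two ideas are borrowed. Sorting a list of solutions coordinate by coordinate appears in the analysis of graph covers by Ruozzi (2012). The passage from a non-supermodular function to maximum cut is standard in valued constraint satisfaction (Cohen et al. 2006).

Section 2 fixes notation. Section 3 states the classification and develops the algorithms. Section 4 proves hardness, and Section 5 concludes.

## 2 Background

### 2.1 Attractive models

Let $G=(V,E)$ have $n$ vertices, each with ordered state space $\mathcal X=\{0,1,\dots,|\mathcal X|-1\}$. A function $f$ on a product of chains is *supermodular* if
$$f(u\wedge v)+f(u\vee v)\ge f(u)+f(v).$$
It suffices to check this when $u,v$ differ in two coordinates.

We consider distributions proportional to $e^{\theta(x)}$, where
$$\theta(x)=\sum_{a\in V}\theta_a(x_a)+\sum_{ab\in E}\theta_{ab}(x_a,x_b).$$
The model is *attractive* if every $\theta_{ab}$ is supermodular. Vertex potentials are arbitrary. Examples include ferromagnetic Ising models with arbitrary fields and models with convex penalties on $x_a-x_b$. We write $\|\theta\|$ for the sum of the sup norms of the potentials.

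For $i=(a,s)$ with $s\ge1$, define the *feature* $z_i(x)=\mathbf 1[x_a\ge s]$. Up to vertex terms, a supermodular edge potential is a combination of products $z_iz_j$. The coefficients are its mixed second differences, so they are nonnegative.

### 2.2 Mean field relaxations

Let $G'=(V,E')$ be a subgraph of $G$. Edges in $E'$ are *retained*, and the others are *omitted*. Let $\mathcal Q$ consist of the positive distributions that factor over the cliques of $G'$. For a forest this is the family of Bouchard-Côté and Jordan (2009). With $H$ denoting entropy, the objective and the bound are
$$F(Q)=\mathbb E_Q\theta+H(Q),\qquad \hat A(\theta)=\sup_{Q\in\mathcal Q}F(Q).$$

Write $m(Q)=\mathbb E_Qz$ and $\Phi(h)=\hat A(\theta+\langle h,z\rangle)$. The function $\Phi$ is convex. Where it is differentiable, its gradient is the vector of optimal mean field marginals.

**Definition 1** *The pair $(G,G')$ is* monotone *for $\mathcal X$ if $\Phi$ is supermodular for every attractive model on $G$.*

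In a monotone pair, evidence for larger values of one variable cannot lower the approximate marginal of another.

### 2.3 Standard tools

Given vectors $u^1,\dots,u^T$, let $u^{(1)}\le\dots\le u^{(T)}$ be obtained by sorting each coordinate separately.

**(F1)** If $f$ is supermodular, then $\sum_rf(u^{(r)})\ge\sum_tf(u^t)$ (Lorentz 1953).

**(F2)** If $f(y,x)$ is supermodular, so is $\log\sum_xe^{f(y,x)}$ (Karlin and Rinott 1980).

**(F3)** If $f$ is supermodular and convex in coordinate $i$, then $f(p+\delta e_i)-f(p)$ is nondecreasing in $p$ for $\delta>0$. This follows by raising one coordinate at a time.

**(F4)** A supermodular function bounded by $B$ on a product of $N$ chains of length at most $d$ can be maximized within $\varepsilon$ in time polynomial in $N,d,B,1/\varepsilon$ (Bach 2019). The method is projected supergradient ascent on the Lovász extension. Supergradient entries are differences of function values, so values accurate to $\varepsilon/\mathrm{poly}(N,d)$ suffice.

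All tolerances in our algorithms are inverse polynomial, and we suppress numerical rounding.

## 3 Coherent subgraphs

For an omitted edge $ab$, let $Z_{ab}$ be the set of common neighbors of $a$ and $b$ in $G'$.

**Definition 2** *A vertex set is* broken *if it is connected in $G$ but not in $G'$. The pair $(G,G')$ is* coherent *if:*

*(C1) no union of two broken sets is connected in $G'$;*

*(C2) $Z_{ab}$ is a clique of $G'$ for every omitted edge $ab$.*

Let $V_1,\dots,V_k$ be the connected components of $G'$. We call the pair $(G[V_c],G'[V_c])$ the *type* of component $c$. Its *pieces* are the maximal connected subgraphs of $G[V_c]$ that have no cut vertex. Coherence passes to induced pairs, and it holds if and only if it holds in each component.

**Theorem 3**

*(a) Coherent pairs are monotone for every $\mathcal X$.*

*(b) If $|\mathcal X|\ge3$, every monotone pair is coherent.*

*(c) If $|\mathcal X|=2$ and $G'$ is acyclic, the pair is monotone if and only if the retained edges of every piece form a star.*

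*(d) If $|\mathcal X|\ge2$ and $G$ is triangle-free, the pair is monotone if and only if no omitted edge lies within a component of $G'$.*

**Theorem 4** *Fix $\mathcal X$ with $|\mathcal X|\ge 2$, and a class $\mathcal C$ of types whose retained graphs have bounded treewidth. If $|\mathcal X|=2$, assume that each type is covered by Theorem 3(c) or (d). Consider attractive models and subgraphs whose components all have types in $\mathcal C$, with arbitrary omitted edges between components.*

*(a) If every type in $\mathcal C$ is monotone, a deterministic algorithm finds $Q\in\mathcal Q$ with $F(Q)\ge\hat A(\theta)-\varepsilon$ in time polynomial in $n,\|\theta\|,1/\varepsilon$.*

*(b) Otherwise, there is $\varepsilon_0>0$ such that approximating $\hat A(\theta)$ within $\varepsilon_0n$ is NP-hard, even with bounded degrees and bounded potentials.*

### 3.1 Relation to $v$- and $b$-acyclic subgraphs

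For acyclic $G'$, the condition in Theorem 3(d) is exactly $v$-acyclicity. When $G$ has triangles, more subgraphs are tractable.

**Proposition 5** *An acyclic subgraph is coherent if and only if each of its trees can be rooted so that every omitted edge within that tree joins two siblings.*

*Proof.* Condition (C2) is automatic in a forest.

Suppose the rooting exists. Let $U$ be connected in $G'$, with top vertex $r$, and let $D\subseteq U$ be $G$-connected and contain $r$. Within a tree, the strict descendants of a vertex $p$ have no outside $G$-neighbor except $p$. A path in $D$ from any other vertex to $r$ must therefore visit that vertex's parent. Hence $D$ is $G'$-connected. No broken subset of $U$ contains $r$, and (C1) follows.

Conversely, assume (C1). If the tree path $P$ between the ends of an omitted edge had two interior vertices $p,p'$, then $P-p$ and $P-p'$ would violate (C1). Each such path therefore has the form $a,p,b$. The roots that make $a,b$ siblings form a subtree, obtained by deleting the branches of $p$ through $a$ and $b$.

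Suppose two of these subtrees, with centers $p$ and $p'$, were disjoint. Each center would lie in a deleted branch of the other, so one tree path $P$ would contain both triples. Again $P-p$ and $P-p'$ would violate (C1). The subtrees thus intersect pairwise, and by the Helly property they have a common vertex. ∎

For example, retain the path $1,2,3,4,5$ and omit the edges $13$ and $35$. This $b$-acyclic type is tractable with two states and NP-hard with three.

### 3.2 Sorting solutions across connected components

Every $Q\in\mathcal Q$ is a product of distributions $Q_c$ on the components. After moving vertex terms into the components, we have
$$F(Q)=F^0(Q)+W(m(Q)),\qquad F^0(Q)=\sum_cF_c(Q_c),\qquad W(m)=\tfrac12m^\top Jm.$$
Here $m$ is restricted to the $N$ features at the ends of edges between components. The matrix $J$ is symmetric and nonnegative, and its diagonal blocks vanish. Thus $W$ is supermodular, and affine in each block. Let $\|J\|=\sum_{i,j}J_{ij}$.

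We allow the potentials inside components to depend on a parameter $y$ in a product of chains, and set
$$\Phi_c(y,h)=\sup_{Q_c}\{F_c(y,Q_c)+\langle h,m(Q_c)\rangle\}.$$
A *block update* of accuracy $\eta$ returns an $\eta$-optimal $Q_c$, together with its value and marginals.

The next lemma shows that we may sort the marginals in a list of solutions and recover actual distributions with essentially no loss.

**Lemma 6** *Suppose every $\Phi_c$ is supermodular in $(y,h)$. Let $\varepsilon>0$, and let $(y^t,Q^t)$, $t\le T$, have marginals $m^t$. With $kT$ block updates of inverse polynomial accuracy, one can find $R^1,\dots,R^T\in\mathcal Q$ such that*
$$\sum_rF(y^{(r)},R^r)\ \ge\ \sum_tF^0(y^t,Q^t)+\sum_rW(m^{(r)})-T\varepsilon.\tag{1}$$

*Proof.* We maintain a chain $u^1\le\dots\le u^T$ in $[0,1]^N$, initially $u^r=m^{(r)}$, and visit each component once. At component $c$, the fields $h^r=(Ju^r)_c$ are nondecreasing in $r$.

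Define $\tilde h^t_i=h^r_i$, where $r$ is the rank of $m^t_i$ in its coordinate, with ties broken arbitrarily. Sorting the vectors $(y^t,\tilde h^t)$ gives $(y^{(r)},h^r)$. By (F1),
$$\sum_r\Phi_c(y^{(r)},h^r)\ge\sum_t\Phi_c(y^t,\tilde h^t)\ge\sum_tF_c(y^t,Q^t_c)+\sum_r\langle h^r,u^r_c\rangle.\tag{2}$$

Let $R^r_c$ be a block update at $p^r=(y^{(r)},h^r+r\delta\mathbf 1)$. It is $(\eta+NT\delta)$-optimal at $(y^{(r)},h^r)$. For $r<s$ we have $p^r\le p^s-\delta e_i$, so (F3) gives
$$\delta\,m_i(R^r_c)-\eta\le\Phi_c(p^r+\delta e_i)-\Phi_c(p^r)\le\Phi_c(p^s)-\Phi_c(p^s-\delta e_i)\le\delta\,m_i(R^s_c)+\eta.$$
Replace $u^r_c$ by the coordinatewise maximum of $m(R^1_c),\dots,m(R^r_c)$. The vectors $u^r$ still form a chain, and $u^r_c$ is within $2\eta/\delta$ of $m(R^r_c)$ in each coordinate.

Now track the sum of all terms $F_c$ and all terms $W(u^r)$, using $F_c(y^{(r)},R^r_c)$ once $c$ has been visited. The function $W$ is affine in $u^r_c$ with gradient $h^r$. By (2), a visit lowers the sum by at most
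$$T(\eta+NT\delta+2\|J\|\eta/\delta).$$
Replacing $u^r$ by $m(R^r)$ at the end costs at most $2T\|J\|\eta/\delta$. Choosing $\delta$ and then $\eta$ small gives (1). ∎

Take $T=2$ and apply (F1) to $W$. We conclude that *if every $\Phi_c$ is supermodular, then the bound $\hat A$ is supermodular in $y$.*

### 3.3 Global optimization with $v$-acyclic components

We now drop the parameter $y$ and construct a list to which Lemma 6 can be applied.

**Proposition 7** *If every $\Phi_c$ is supermodular, an $\varepsilon$-optimal $Q$ can be found with a number of block updates and other operations polynomial in $n,|\mathcal X|,\|\theta\|,1/\varepsilon$. The updates use polynomially bounded fields and inverse polynomial accuracy.*

*Proof.* Fix an integer $d>\|J\|/\varepsilon$. Let $\mathcal K$ be the set of families $\varphi=(\varphi_{ij})_{i\ne j}$ of convex functions $[0,1]\to[0,1]$, linear between consecutive multiples of $1/d$, that satisfy
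$$\varphi_{ij}(u)+\varphi_{ji}(v)\ge uv.$$
By bilinear interpolation it suffices to impose this on the grid. Thus $\mathcal K$ is a polytope with a description of polynomial size. For $\varphi\in\mathcal K$,
$$\ell(\varphi,m):=\sum_{i\ne j}J_{ij}\varphi_{ij}(m_i)\ge W(m).$$

*Step 1: optimizing against a fixed $\varphi$.* Write
$$\sum_jJ_{ij}\varphi_{ij}(u)=\max_{s\in S_i}\{su-b_i(s)\},$$
where $S_i$ is a set of at most $d$ slopes. Then
$$\sup_Q\{F^0(Q)+\ell(\varphi,m(Q))\}=\max_{h\in\prod_iS_i}\Big\{\sum_c\Phi_c(h_c)-\sum_ib_i(h_i)\Big\}.$$
The function on the right is supermodular. Using (F4), followed by block updates at the field it returns, we find $Q$ with
$$F^0(Q)+\ell(\varphi,m(Q))\ge\hat A-\varepsilon.\tag{3}$$

*Step 2: choosing $\varphi$.* In round $t$, apply Step 1 to $\varphi^t$ to obtain $Q^t$ and $m^t$. Then take a projected gradient step in $\mathcal K$ on the linear function $\ell(\cdot,m^t)$.

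For any sequence of linear losses, this procedure has average regret $O(DL/\sqrt T)$, where $D$ is the diameter of the domain and $L$ bounds the gradients (Zinkevich 2003). After polynomially many rounds,
$$\frac1T\sum_t\ell(\varphi^t,m^t)\le\min_{\varphi\in\mathcal K}\frac1T\sum_t\ell(\varphi,m^t)+\varepsilon.\tag{4}$$

*Step 3: bounding the minimum.* For $i<j$, draw a nondecreasing polygonal path from $(0,0)$ to $(1,1)$ through the points $(m^{(r)}_i,m^{(r)}_j)$. Let $\varphi_{ij}(u)$ be the area below the path and to the left of $u$. Let $\varphi_{ji}(v)$ be the area to the left of the path and below $v$.

These functions are convex and 1-Lipschitz. By Young's inequality their sum is at least $uv$, with equality on the path. Their grid interpolants belong to $\mathcal K$ and differ from them by at most $1/d$. Sorting does not change $\sum_t\varphi_{ij}(m^t_i)$, so the minimum in (4) is at most $T^{-1}\sum_rW(m^{(r)})+\varepsilon$.

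Together with (3), this gives
$$\frac1T\sum_tF^0(Q^t)+\frac1T\sum_rW(m^{(r)})\ge\hat A-3\varepsilon.$$
By Lemma 6, some $R^r$ has value at least $\hat A-4\varepsilon$. Rescale $\varepsilon$. ∎

If no omitted edge lies within a component, then $\Phi_c$ is an exact log partition function. It is supermodular by (F2), and we obtain:

**Corollary 8** *In an attractive model, a $v$-acyclic objective can be optimized globally to accuracy $\varepsilon$ in polynomial time, using sum-product for the block updates. More generally, for any partition into induced subgraphs, polynomially many calls to exact inference on the parts suffice, whatever their size or treewidth.*

### 3.4 Optimization of coherent components

To handle omitted edges inside a component, we find a set of vertices that can be eliminated together.

**Lemma 9** *Let $(G,G')$ be coherent, with $G'$ connected and at least one edge omitted. There is a $G$-connected set $B$ containing an omitted edge, whose set $S$ of outside $G$-neighbors has the following properties:*

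1. *$S$ is a nonempty clique of $G'$;*
2. *every edge between $B$ and $S$ is retained;*
3. *$S\subseteq Z_{ab}$ for every omitted edge $ab$ in $B$.*

*Proof.* In this proof, neighbors are taken in $G$. Call $w\notin C$ *safe* for $C$ if no broken subset of $C\cup\{w\}$ contains $w$. In that case, every induced $G$-path from $w$ into $C$ uses only retained edges. A *cell* is a broken set whose outside neighbors are all safe for it.

We first show that if all outside neighbors of $C$ are safe for $C$, then every maximal broken subset $B$ of $C$ is a cell. Neighbors of $B$ outside $C$ are safe by assumption. Suppose a neighbor $w\in C\setminus B$ belonged to a broken set $D\subseteq B\cup\{w\}$. Then $B\cup D=B\cup\{w\}$ would be broken by (C1), contradicting maximality.

Taking $C=V$ shows that cells exist. Let $B$ be a minimal cell. Since $G'$ is connected, $B\ne V$ and $S\ne\emptyset$. Safety gives property 2.

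Let $w\in S$, and let $ab$ be omitted in $B$. The vertex $w$ cannot be adjacent to exactly one of $a,b$, since this would give an induced path with an omitted edge. Suppose it is adjacent to neither. Delete the neighbors of $w$ from $B$, and let $C\subsetneq B$ be the $G$-component of the remainder that contains $a,b$.

An outside neighbor $p$ of $C$ either belongs to $S$, and is then safe for $C$, or belongs to $B$ and is adjacent to $w$. In the second case, let $D\subseteq C\cup\{p\}$ be $G$-connected and contain $p$. The set $D\cup\{w\}$ is $G'$-connected because $w$ is safe for $B$. The only neighbor of $w$ in $D$ is $p$, so $D$ is $G'$-connected. Hence $p$ is safe for $C$.

It follows that $C$ contains a cell, contradicting minimality. So $w$ is adjacent to both $a$ and $b$, which proves property 3. Property 1 follows from (C2). ∎

For the induction, we allow supermodular potentials on all cliques of $G'$. These may depend on $y$, provided they are jointly supermodular in $(y,x)$. Potentials on omitted edges do not depend on $y$. Let $\theta'$ be the sum of the clique potentials. Call $Q$ *standard* if
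$$\log Q(x)=\theta'(x)+\sum_{ab\text{ omitted}}\big[\lambda_{ab}(x_a,x_{Z_{ab}})+\lambda_{ba}(x_b,x_{Z_{ab}})\big]+\text{const}$$
for some functions $\lambda$. By (C2), standard distributions belong to $\mathcal Q$.

**Proposition 10** *For a coherent pair, $\hat A$ is supermodular in $y$ and is approached by standard distributions. If $G'$ has bounded treewidth, an $\varepsilon$-optimal standard distribution can be found in time polynomial in $n,|\mathcal X|,\|\theta\|,1/\varepsilon$.*

*Proof.* We prove the first sentence by induction on $n$.

If no edge is omitted, the model itself is standard and (F2) applies.

If $G'$ is disconnected, the functions $\Phi_c$ are supermodular by induction. Lemma 6 with $T=2$ gives supermodularity of $\hat A$. With $T=1$ and standard block updates, it gives nearly optimal standard distributions, because fields are added only at the ends of omitted edges.

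In the remaining case, take $B,S$ from Lemma 9. Write
$$\theta=\theta^{\rm in}(x_B,x_S)+\theta^{\rm out}(x_{V\setminus B}),$$
where $\theta^{\rm in}$ collects the terms that involve $B$. Let $\tau(y,x_S)$ be the mean field bound of $\theta^{\rm in}(\cdot,x_S)$ on $B$. By induction with parameter $(y,x_S)$, the function $\tau$ is a supermodular potential on the clique $S$. We claim that
$$\hat A_V(\theta)=\hat A_{V\setminus B}(\theta^{\rm out}+\tau).\tag{5}$$

For $Q\in\mathcal Q$, the conditional law of $x_B$ given the rest depends only on $x_S$ and factors over $G'[B]$. The marginal on $V\setminus B$ factors over $G'[V\setminus B]$, since $S$ is a clique. The chain rule for entropy gives "$\le$".

For the reverse inequality, take a nearly optimal standard distribution on $V\setminus B$, and one on $B$ for each $x_S$. Their product is standard. Indeed, by property 3, the dependence on $x_S$, the conditional normalizer and the term $\tau$ can all be absorbed into the functions $\lambda$ of the omitted edges in $B$. This proves (5), and induction on $V\setminus B$ completes the argument.

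For the algorithm, define the *rank* of a pair as $1+\max|Z_{ab}|$, or as zero if no edge is omitted. By (C2), the rank is at most the treewidth plus one. Instances of rank zero are solved by the junction tree algorithm, which also evaluates $F(Q)$ and $m(Q)$ for any standard $Q$.

Proposition 7 reduces an instance of rank $\rho$ to polynomially many instances of rank at most $\rho$ with $G'$ connected. In such an instance, find $B,S$ by trying each clique $S$ and each component of $G-S$. The pair induced on $B$ has rank less than $\rho$. Solve it within $\eta$ for every $x_S$, obtaining values $\tau_0(x_S)$.

By linear programming, find a supermodular table $\tilde\tau$ within $\eta$ of $\tau_0$. One exists, since $\tau$ qualifies. Continue with $\theta^{\rm out}+\tilde\tau$ on $V\setminus B$, which is still $G'$-connected, and multiply the solutions as above.

Each elimination loses at most $3\eta$ and adds at most $|B|\log|\mathcal X|+2\eta$ to $\|\theta\|$. There are at most $n$ eliminations. Hence rank $\rho$ reduces polynomially to smaller ranks, and the recursion has bounded depth. ∎

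Taking $y=h$ proves Theorem 3(a).

### 3.5 Binary variables and cut vertices

A binary cut vertex transmits only one scalar field. This allows coherent pieces to be glued freely.

**Proposition 11** *Let $|\mathcal X|=2$, let $G'$ be acyclic, and suppose the retained edges of each piece form a star. Then the pair is monotone, and its objective can be optimized in time polynomial in $n,\|\theta\|,1/\varepsilon$.*

*Proof.* By Lemma 6, (F3) and Proposition 7, it suffices to treat one component. Each piece is coherent by Proposition 5.

Suppose two monotone sides meet in a cut vertex $w$. A member of $\mathcal Q$ consists of a law for $x_w$ and conditional laws $K_1,K_2$ for the sides, and these can be chosen separately. The conditional expected potential plus the conditional entropy of side $j$ has the form $b(K_j)+g(K_j)x_w$. Optimizing the law of $x_w$ gives
$$b(K_1)+b(K_2)+\log\big(1+e^{g(K_1)+g(K_2)}\big).\tag{6}$$
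Optimizing $K_1$ as well gives $b(K_2)+\Phi_1(h+g(K_2)e_w)$. By (F3), the function $(h,g)\mapsto\Phi_1(h+ge_w)$ is supermodular.

Take solutions $(K_1,K_2)$ and $(K_1',K_2')$ at incomparable fields $h,h'$ that differ in two coordinates. We need solutions at $h\wedge h'$ and $h\vee h'$ with at least the same total value. If both coordinates are on side 1, order $K_2,K_2'$ by $g$ and use the supermodularity just noted. Side 2 is symmetric.

Otherwise we may assume that $h$ is lower on side 1 and higher on side 2.

- If $g(K_2')\le g(K_2)$, use $K_2'$ at $h\wedge h'$ and $K_2$ at $h\vee h'$. The same supermodularity applies.
- If $g(K_1)\le g(K_1')$, argue symmetrically.
- In the remaining case, use $(K_1,K_2')$ and $(K_1',K_2)$. This pairs the two larger fields together, so convexity in (6) suffices.

Induction on the number of pieces proves monotonicity.

For the algorithm, root the tree of pieces and work upward. For each piece together with its descendants, store a nearly optimal solution for every field, on a grid of spacing $\eta$, at its attachment vertex. To compute an entry, choose one stored conditional law for each child, and order each child's list by $g$. The resulting value is the bound of the piece at the induced fields, plus the constants $b$. By (F3) this is supermodular in the choices. We maximize it by (F4), using Proposition 10 for evaluations.

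In any solution, the rest of the model acts on a child through one field. Replace the child's distribution by the entry for the nearest grid point, keeping the conditional law of the rest. This loses only that entry's error plus $2\eta$. Replacing children one at a time shows that errors add over the pieces. The required range of fields grows by at most $2\|\theta\|+n\log2$ per level, so all lists have polynomial size. ∎

## 4 Hardness

### 4.1 Three obstructions

**Lemma 12** *Let $|\mathcal X|\ge2$. A pair is not monotone if any of the following holds:*

*(i) two broken sets $A,B$ have a $G'$-connected union, and either $|\mathcal X|\ge3$ or $A\cap B=\emptyset$;*

*(ii) condition (C2) fails;*

*(iii) the ends of an omitted edge are at finite distance at least three in $G'$.*

*Proof.* We begin with three observations.

First, we may restrict vertex states and impose constraints $z_i\le z_j$ along edges of $G$. The penalty $-Lz_i(1-z_j)$ is attractive. By compactness, as $L\to\infty$ the bound converges to the maximum over distributions in the closure $\overline{\mathcal Q}$ that satisfy the constraints. A strict violation of supermodularity therefore persists for some finite $L$. Unused vertices will be fixed at zero.

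Second, $\overline{\mathcal Q}$ contains every distribution with nonnegative clique factors. Suppose $x,x'$ agree outside a set $D$, and exchange their values on one $G'$-component of $D$ to obtain $\tilde x,\tilde x'$. Every $Q\in\overline{\mathcal Q}$ satisfies
$$Q(x)Q(x')=Q(\tilde x)Q(\tilde x').\tag{7}$$

Third, it suffices to find two features for which
$$\max m_1+\max m_2>\max(m_1+m_2),\tag{8}$$
where the maxima range over optimal distributions. These are the derivatives of $\Phi$ at zero in the directions $e_1$, $e_2$ and $e_1+e_2$. Thus (8) implies, for small $\sigma>0$,
$$\Phi(\sigma e_1)+\Phi(\sigma e_2)>\Phi(0)+\Phi(\sigma e_1+\sigma e_2).\tag{9}$$

*Case (i).* Let $x^0=0$, $x^1=\mathbf 1_A$ and $x^2=\mathbf 1_A+\mathbf 1_B$, and require $x\le x^2$. Since $A$ and $B$ are $G$-connected, we can force the features $\mathbf 1[x_a\ge1]$, $a\in A$, to share one value $z_1$. We can likewise force $\mathbf 1[x_b\ge1+\mathbf 1_A(b)]$, $b\in B$, to share one value $z_2$. The sets intersect or are adjacent, so we can also require $z_2\le z_1$. Only $x^0,x^1,x^2$ remain feasible.

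By (7), a distribution that charges $x^1$ can charge neither $x^0$ nor $x^2$. Every distribution on $\{x^0,x^2\}$ factors, because $A\cup B$ is $G'$-connected. With potential $(z_1-z_2)\log2$, there are two optima, both of value $\log2$. Their marginals are $(1,0)$ and $(\frac12,\frac12)$, so (8) holds.

*Case (ii).* Let $p,p'\in Z_{ab}$ be nonadjacent in $G'$. Use binary states, require $x_a=x_b\le\min(x_p,x_{p'})$, and take potential $x_a$. The feasible values of $(x_p,x_{p'},x_a)$ are
$$000,\quad100,\quad010,\quad110,\quad111.$$
By (7), a support containing $111$ excludes $110$, and hence excludes one of $100$ and $010$. A support avoiding $111$ has value at most $\log4$.

The restriction of the model to $\{000,100,111\}$ factors, using $x_a=x_{p'}=x_b$ and $x_a\le x_p$. So does its mirror image. These two are the optima, with value $\log(2+e)$. Their marginals at $(p,p')$ are $(1+e,e)/(2+e)$ and $(e,1+e)/(2+e)$, so (8) holds.

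*Case (iii).* Take a shortest $G'$-path between the ends of the omitted edge. By imposing equalities on retained edges, we may treat it as a binary path $a,p,p',b$. Require
$$x_a\le x_p,\qquad x_{p'}\le x_p,\qquad x_{p'}\le x_b.$$
For $M=0.9$, $\kappa\in[1,200]$ and small $\delta>0$, take the attractive potential
$$(x_a+1-x_b)\log\delta+(x_p-x_{p'})\log(M\delta)-\kappa\delta^{-2}x_a(1-x_b).$$

Feasible distributions are Markov chains. Put
$$Q(x_a=1\mid x_p=1)=\delta u,\qquad Q(x_b=0\mid x_{p'}=0)=\delta v.$$
Let $\chi(u)$ be the binary entropy of $\delta u$ plus $\delta u\log\delta$. Optimizing over the law of $(x_p,x_{p'})$ gives the value $\log\Omega$, where $\Omega=\omega_{00}+\omega_{10}+\omega_{11}$ and
$$\omega_{00}=e^{\chi(v)},\qquad\omega_{11}=e^{\chi(u)},\qquad\omega_{10}=M\delta\,e^{\chi(u)+\chi(v)-\kappa uv}.$$
The optimal law is proportional to these weights. Since $\chi$ decreases for $u\ge1$, every maximizer has $u,v\le1$. With $\psi(u)=u-u\log u$, we have $\chi(u)=\delta\psi(u)+O(\delta^2)$ uniformly on $[0,1]$. Hence
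$$\Omega=2+\delta P_\kappa(u,v)+O(\delta^2),\qquad P_\kappa(u,v)=\psi(u)+\psi(v)+Me^{-\kappa uv}.$$

We claim that every maximizer of $P_\kappa$ has $u=v$ and $\zeta:=\kappa uv\ne2$. The function $P_\kappa$ is the maximum over $r\in[0,1]$ of
$$\psi(u)+\psi(v)+\psi(r)+r\log M-\kappa uvr,$$
attained at $r=Me^{-\zeta}$. Maximizers of this expression are interior. Since $\log M<0$, exchanging variables shows that they satisfy $r\le\min(u,v)$. Stationarity gives
$$-u\log u=-v\log v=\zeta r.$$
If $u<v$, then $u<1/e$, and so $\zeta r>u\ge r$. But the Hessian minor in $(u,r)$ is nonnegative only if $(\zeta r)^2\le ur$. By symmetry, we conclude that $u=v=e^{-t}$ for some $t>0$.

The second derivative of $P_\kappa(u,u)$ at this point is $(2/u)[t(2\zeta-1)-1]$. If $\zeta=2$, maximality forces $t\le1/3$. Then
$$0.243<1.8e^{-2}=\zeta r=te^{-t}\le\tfrac13e^{-1/3}<0.239,$$
a contradiction. This proves the claim.

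At $\kappa=1$ we have $\zeta<2$. At $\kappa=200$, the inequality $u\ge r$ gives $\zeta e^{2\zeta}\ge200M^2>2e^4$, so $\zeta>2$.

By compactness, as $\delta\to0$ all maximizers of $\Omega$ satisfy $u-v=o(1)$ and have $|\zeta-2|$ bounded away from zero, uniformly in $\kappa$. Consider the values of $\kappa$ with a maximizer having $\zeta<2$, and those with a maximizer having $\zeta>2$. These sets are closed and nonempty, and they cover $[1,200]$. Some $\kappa$ therefore belongs to both.

At this $\kappa$, two maximizers have values of $\omega_{10}$ that differ by at least a constant times $\delta$. All maximizers have the same $\Omega$, and all satisfy $\omega_{11}-\omega_{00}=o(\delta)$. Their marginals are therefore
$$m_p=\frac12+\frac{\omega_{10}}{2\Omega}+o(\delta),\qquad m_{p'}=\frac12-\frac{\omega_{10}}{2\Omega}+o(\delta).$$
For small $\delta$, this gives (8). ∎

*Proof of Theorem 3.* Part (a) was proved in Section 3.4. Cases (i) and (ii) give part (b).

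For (d), an omitted edge within a component of a triangle-free pair falls under case (iii). A pair without such an edge is coherent.

For (c), sufficiency is Proposition 11. Conversely, suppose the pair is monotone. By case (iii), every omitted edge within a tree closes a triangle. If two such triangles with different centers shared a retained edge, there would be a retained path $a,p,p',b$ with $ap'$ and $pb$ omitted. Case (i) would apply to $\{a,p'\}$ and $\{p,b\}$. Any two retained edges of a piece are joined by a chain of fundamental cycles that share edges. They therefore all have a common center. ∎

### 4.2 Reduction from maximum cut

*Proof of Theorem 4.* For (a), Theorem 3 shows that Proposition 10 or 11 supplies block updates for each component. Proposition 7 then applies.

For (b), take a type in $\mathcal C$ that is not monotone. By Lemma 12 and continuity, it carries a fixed rational attractive model satisfying (9) for a rational $\sigma$. Put $f_{st}=\Phi(\sigma se_1+\sigma te_2)$ and
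$$\gamma=f_{01}+f_{10}-f_{00}-f_{11}>0.$$
For $s,t\in\{0,1\}$,
$$f_{st}+f_{ts}=2f_{00}+(f_{11}-f_{00})(s+t)+\gamma\mathbf 1[s\ne t].\tag{10}$$

There is $\alpha>0$ for which it is NP-hard to approximate the maximum cut of a cubic graph on $\nu$ vertices within $\alpha\nu$ (Alimonti and Kann 2000). Given such a graph and a constant $D$, build the following model.

- For each vertex $i$, take a copy of the type with zero potentials, and choose one of its features $s_i$. Add the potential $-\lambda s_i$, where $\lambda$ is an integer within one of $3D(f_{11}-f_{00})$.
- For each ordered adjacent pair $(i,j)$, take $D$ copies of the fixed model. Attach each by omitted edges carrying the potential $\sigma s_iz_1+\sigma s_jz_2$.

The result is attractive, with bounded degrees and bounded potentials, and all its components have the chosen type.

Fix the means $\mu_i$ of the $s_i$. After optimization, each copy for $(i,j)$ contributes $\Phi(\sigma\mu_ie_1+\sigma\mu_je_2)$. Apart from the entropy of the vertex copies, the objective is thus convex in $\mu$, and is maximized on $\{0,1\}^\nu$. That entropy is nonnegative and $O(\nu)$. By (10),
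$$\hat A(\theta)=3D\nu f_{00}+D\gamma\cdot\mathrm{maxcut}+O(\nu),$$
where the implied constant does not depend on $D$.

Choose $D$ so that the error is below $D\gamma\alpha\nu/4$. The model has $O(D\nu)$ variables, and the constants $f_{00}$ and $\gamma$ are needed only to fixed precision. For sufficiently small $\varepsilon_0$, an estimate of $\hat A$ within $\varepsilon_0n$ therefore determines the maximum cut within $\alpha\nu$. ∎

The reduction creates no new triangles. Hardness also holds when the subgraph is a single spanning tree. Starting from an acyclic type, join a new vertex to each component by one retained edge with zero potential. Conditioning on this vertex shows that $\hat A$ increases by exactly $\log|\mathcal X|$.

## 5 Conclusion

In the attractive models classified here, and unless P = NP, structured mean field can be optimized globally exactly when it preserves the monotonicity of exact inference. With three or more states this happens exactly for coherent subgraphs. On triangle-free graphs, the distinction between $v$- and $b$-acyclic components is the boundary between polynomial time and NP-hardness, already for Ising models.

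Our algorithms establish polynomial time, but their exponents are large and we have not implemented them. For binary models, we have not classified pairs in which $G$ has triangles and $G'$ has cycles. The hard instances use fields of both signs and nonplanar connections, so the complexity of $b$-acyclic mean field for the zero-field ferromagnet on a square lattice remains open.
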